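# The Size of Airway Networks for Global Free Flight Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-continuous methods for free flight need a graph that, whatever the wind, contains a route within Lipschitz distance $R$ of the optimal trajectory, or a route whose flight time is within $R^2$ of the optimum. The locally dense graphs used so far have of the order of $R^{-6}$ arcs. We show that the minimum over all graphs is $R^{-4+o(1)}$ for straight arcs and $R^{-7/2+o(1)}$ for arcs of arbitrary shape. The lower bounds rest on decoupling for the cone.

## 1 Introduction

Free flight releases aircraft from a fixed network of airways and lets them adapt their routes to the wind. The basic model is Zermelo's problem [1] of finding the fastest planar path at constant airspeed. Networks nevertheless remain in use as a computational device, because shortest path algorithms search globally and optimal control methods only locally.

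Borndörfer, Danecker and Weiser [2–4] combine the two approaches. Routes in a graph serve as starting points for Newton's method, whose convergence they analyze in a $W^{1,\infty}$-ball of some radius $R$ around a global minimizer [4]. The graph therefore has to contain a route in this ball. Their locally dense graphs, with arc length $\ell\sim R$ and node spacing $h\sim\ell^2$, achieve this for all winds with given derivative bounds, and approximate the optimal flight time up to $\varepsilon\sim R^2$ [3]. They have of the order of $R^{-4}$ vertices and $R^{-6}$ arcs.

This raises the question of how small such a network can be. In other words, how many airways does it take to imitate free flight in every wind? We determine the exponents for one origin and one destination.

| Arcs | Measure of size | Locally dense graphs | Minimum |
|---|---|---|---|
| straight | number of arcs | $R^{-6}$ | $R^{-4+o(1)}$ |
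| straight | number of vertices | $R^{-4}$ | $R^{-3+o(1)}$ |
| any shape | number of arcs | $R^{-6}$ | $R^{-7/2+o(1)}$ |
| straight or any shape | total length | $R^{-5}$ | $R^{-3+o(1)}$ |

The upper bounds come from placing vertices on the boundaries of cells. This idea is well known in seismic ray tracing [5, 6] and for shortest paths in weighted regions [7]. Error estimates for particular ray tracing networks can be found in [8]. The main contribution here is the lower bounds, which allow arbitrary vertex positions, arc lengths and crossings. We know of no earlier bounds of this kind for smoothly varying winds or metrics. Nearly optimal size bounds are known for noncrossing Steiner spanners [9], where the curves to be imitated are straight segments.

The lower bounds do not follow from simple counting. At resolution $R$ there are only about $R^{-3}$ combinations of position and heading, and one might hope to steer all routes with the same combination onto one airway. To exclude this, we observe that routes on a common airway are tangent, and we count tangencies. The link between tangencies and the light cone is due to Wolff [10]. The closest earlier result is that of Maldague and Ortiz [11], who bound tangencies among well-spaced circles using a refinement of the decoupling theorem of Bourgain and Demeter [12]. Their result concerns exact circles. Our routes may be deformed by $R$, whereas tangency is decided at the much finer scale $R^2$. The central step is a tangency estimate that survives such deformations (Theorem 5).

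Section 2 formulates the problem, and Section 3 constructs the networks. Section 4 proves the lower bounds and ends with the main result, Theorem 9. A Fourier analytic lemma is proved in the appendix.

## 2 The Airway Network Design Problem

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. For a set, $|\cdot|$ denotes cardinality or Lebesgue measure. A set is *$\sigma$-separated* if distinct points have distance at least $\sigma$ in the maximum norm. Global minimizers carry two stars.

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the wind bounds introduced below and may change from line to line. Constants $c_\eta,C_\eta$ may also depend on an arbitrary exponent $\eta>0$.

### 2.2 Problem Statement

We use the model of [4], with units and coordinates such that the airspeed is $1$, the origin is $x_O=(-1,0)$ and the destination is $x_D=(2,0)$. Fix positive numbers $\bar c_0<1$ and $\bar c_1,\bar c_2,\bar c_3$. Let $\mathcal W$ be the set of winds $w\in C^3(\mathbb R^2,\mathbb R^2)$ whose $k$th derivative is bounded by $\bar c_k$ for $k=0,\dots,3$.

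A flight obeys
$$\dot x=v+w(x),\qquad \|v\|=1. \tag{1}$$
Along a Lipschitz path $\xi:[0,1]\to\mathbb R^2$ from $x_O$ to $x_D$, it takes the time
$$T(\xi)=\int_0^1 f(\xi,\xi_\tau)\,d\tau,\qquad f=\frac{-\xi_\tau^Tw+\sqrt{(\xi_\tau^Tw)^2+(1-\|w\|^2)\|\xi_\tau\|^2}}{1-\|w\|^2}.$$
We represent a path by $z=(L,\xi)$, where $L$ is its length and $\|\xi_\tau\|=L$ almost everywhere. It belongs to the neighborhood $\mathcal B(z^{\star\star},R)$ of [4] if
$$|L-L^{\star\star}|+\|\xi-\xi^{\star\star}\|_{L^\infty}+\|\xi_\tau-\xi^{\star\star}_\tau\|_{L^\infty}\le R .$$

Global minimizers of $T$ exist by Filippov's theorem. Comparison with the straight path gives $3\le L^{\star\star}\le 3(1+\bar c_0)/(1-\bar c_0)$, as in [3, Lemma 7]. In particular, they all lie in a fixed ellipse $\Omega$.

**Definition 1.** A *network* $G=(V,E)$ consists of a finite set $V\subset\mathbb R^2$ containing $x_O$ and $x_D$, and a finite set $E$ of directed, nonconstant Lipschitz curves with endpoints in $V$, called *arcs*. It is *straight* if its arcs are line segments. Its *total length* is the sum of the lengths of its arcs. A *route* is a directed walk from $x_O$ to $x_D$.

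Arcs may cross or overlap, and curved arcs may have the same endpoints.

**Definition 2.** A network is *$R$-covering* if, for every $w\in\mathcal W$ and every global minimizer $z^{\star\star}$, it has a route in $\mathcal B(z^{\star\star},R)$. It is *$\varepsilon$-accurate for $w$* if it has a route with $T(\xi)\le T(\xi^{\star\star})+\varepsilon$. It is *$\varepsilon$-accurate* if this holds for every $w\in\mathcal W$.

We need the following standard facts, cf. [3].

**Lemma 1.** *The arc length parametrization of a global minimizer has second and third derivatives bounded by $C$. For $R\le1$, every $R$-covering network is $CR^2$-accurate.*

*Proof.* By Pontryagin's principle, an optimal flight has $v=p/\|p\|$, where $p\ne0$ solves $\dot p=-w_x^Tp$. Hence $\dot v=-(I-vv^T)w_x^Tv$. Together with (1), this bounds the first three time derivatives of $x$. Since $\|\dot x\|\ge1-\bar c_0$, the first claim follows.

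Let $z\in\mathcal B(z^{\star\star},R)$. All convex combinations of $\xi_\tau$ and $\xi^{\star\star}_\tau$ have norm in $[2,C]$, and in this range the second derivatives of $f$ are bounded. As $T'(\xi^{\star\star})=0$, Taylor's formula gives $T(\xi)-T(\xi^{\star\star})\le CR^2$. ∎

## 3 Upper Bounds: Vertices on Cell Boundaries

Let $\rho>0$ be small, let $\ell\in\{\rho,\sqrt\rho\}$, and let $\bar k$ be the curvature bound from Lemma 1. As vertices we take $x_O$, $x_D$ and the points of
$$(\ell\mathbb Z\times\rho\ell\mathbb Z)\cup(\rho\ell\mathbb Z\times\ell\mathbb Z)$$
within distance $1$ of $\Omega$. Distinct vertices $p$ and $p+D$ with $\|D\|\le6\ell$ are joined by the arcs
$$e(r)=p+rD+\beta\, r(1-r)D^\perp,\qquad 0\le r\le1, \tag{2}$$
where $\perp$ denotes rotation by $\pi/2$. We consider two choices.

- The straight network $G_\rho$ has $\ell=\rho$ and $\beta=0$.
- The curved network $\widetilde G_\rho$ has $\ell=\sqrt\rho$ and all $\beta\in\rho\mathbb Z$ with $|\beta|\le2\bar k\ell$.

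**Theorem 2.** *For small $\rho$, both networks are $C\rho$-covering and have total length $O(\rho^{-3})$. The network $G_\rho$ has $O(\rho^{-3})$ vertices and $O(\rho^{-4})$ arcs, and $\widetilde G_\rho$ has $O(\rho^{-7/2})$ arcs.*

*Proof.* There are $O(\rho^{-1}\ell^{-2})$ vertices. Each has $O(\rho^{-1})$ neighbors, and there are $O(\ell/\rho)$ values of $\beta$. This gives $O(\rho^{-3}\ell^{-1})$ arcs of length $O(\ell)$, and the size bounds follow.

Let $\Gamma:[0,L^{\star\star}]\to\Omega$ be a global minimizer parametrized by arc length. A piece of length $2\ell$ has a chord of length at least $2\ell-C\ell^2>\sqrt2\,\ell$, so it meets a line of the square grid with mesh $\ell$.

Start with $s_0=0$. As long as $L^{\star\star}-s_i>4\ell$, choose $s_{i+1}\in[s_i+\ell,s_i+3\ell]$ with $\Gamma(s_{i+1})$ on a grid line. Otherwise, finish with $s_{i+1}=L^{\star\star}$. All steps lie in $[\ell,4\ell]$. Choose vertices $p_i$ within $\rho\ell$ of $\Gamma(s_i)$, keeping the two endpoints. Consecutive ones are neighbors.

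Fix $i$, and put $d=s_{i+1}-s_i$, $D=p_{i+1}-p_i$ and $y(r)=\Gamma(s_i+rd)$. If $k$ is the signed curvature at $y(\frac12)$, then
$$y'(r)=y'(\tfrac12)+(r-\tfrac12)\,kd\;y'(\tfrac12)^\perp+O(\ell^3).$$
Integration over $r$ and $\ell^3\le\rho\ell$ give $D=y'(\frac12)+O(\rho\ell)$. In either network there is an admissible $\beta$ with $|\beta+kd/2|\le C\rho$. The corresponding arc (2) satisfies $e'(r)=y'(r)+O(\rho\ell)$.

Concatenating these arcs, each parametrized over $[s_i,s_{i+1}]$, yields a route $\widehat\Gamma$ with $\widehat\Gamma'=\Gamma'+O(\rho)$. Its speed is $1+O(\rho)$, so its length is $L=L^{\star\star}+O(\rho)$. Its constant speed parametrization is $\xi(\tau)=\widehat\Gamma(s(\tau))$, where $s'=L^{\star\star}+O(\rho)$. Since $\Gamma'$ is Lipschitz,
$$\xi_\tau(\tau)=L^{\star\star}\,\Gamma'(L^{\star\star}\tau)+O(\rho)=\xi^{\star\star}_\tau(\tau)+O(\rho).$$
Integrating once more shows $(L,\xi)\in\mathcal B(z^{\star\star},C\rho)$. ∎

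## 4 Proof of Optimality

We first exhibit winds in which every nearly optimal route is, for the most part, a small Lipschitz deformation of a given polynomial. We then bound the tangencies among such deformations and deduce that the routes can hardly share arcs. Throughout, $R$ is sufficiently small and, except in Section 4.2,
$$\sigma:=100R.$$

### 4.1 A Family of Crosswinds

Fix a smooth function $\chi$ with support in $(-1,2)$ that equals $1$ near $[0,1]$. For $a=(a_0,a_1,a_2)\in\mathbb R^3$ and $b\in\mathbb R$, define
$$q_a(s)=a_0+a_1s+\tfrac12a_2s^2,\qquad \varphi_{a,b}(s)=\chi(s)\big(q_a(s)+\tfrac16bs^3\big),\qquad w_{a,b}(x)=\big(0,\varphi_{a,b}'(x_1)\big).$$
Choose $0<\kappa\le\frac12$ so small that $w_{a,b}\in\mathcal W$ whenever
$$a\in P:=[\kappa,2\kappa]^3,\qquad b\in[0,\kappa].$$
In particular, $|\varphi_{a,b}'|<1$.

In these winds $\dot x_1=v_1\le1$. The optimal flight time is therefore $3$. It is attained only by the constant heading $v=(1,0)$, with which the aircraft drifts along the graph of $\varphi_{a,b}$.

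Let $u(x)=x_2-\varphi_{a,b}(x_1)$ be the offset from this graph. We call a point $p$ of a path an *anchor* if
$$|u(x)-u(p)|\le\sigma|x_1-p_1|\qquad\text{for every point $x$ of the path.} \tag{3}$$
An anchor is the only point of the path with its abscissa. The next lemma is an instance of Lipschitz truncation by maximal functions, cf. [13].

**Lemma 3.** *Suppose that $T(\xi)\le3+R^2$ in the wind $w_{a,b}$. Then the set $S$ of abscissae in $[0,1]$ of anchors of $\xi$ is compact, and $|S|\ge\frac34$. Moreover, there is a $\sigma$-Lipschitz function $\zeta:[0,1]\to\mathbb R$ with $|\zeta(0)|\le\sigma$ such that the anchor over $s\in S$ is $(s,\varphi_{a,b}(s)+\zeta(s))$.*

*Proof.* Consider the flight (1) along $\xi$, of duration $T\le4$, and put $g=\|v-(1,0)\|$. Then
$$\frac12\int_0^Tg^2\,dt=\int_0^T(1-v_1)\,dt=T-3\le R^2,$$
so $\int_0^T g\,dt\le3R$. Furthermore,
$$|\dot x_1-1|\le g,\qquad \Big|\frac d{dt}u(x(t))\Big|=\big|v_2+\varphi_{a,b}'(x_1)(1-v_1)\big|\le2g.$$

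Let $U$ be the union of the subintervals of $[0,T]$ on which the mean of $g$ exceeds $24R$. The Hardy–Littlewood weak type inequality on the line, which holds with constant $2$, gives $|U|\le\frac14$. For $t\notin U$ and every $t'$ we have
$$|x_1(t')-x_1(t)|\ge\tfrac12|t'-t|,\qquad |u(x(t'))-u(x(t))|\le48R\,|t'-t|.$$
Thus $x(t)$ is an anchor. The function $x_1$ is $1$-Lipschitz and takes every value in $[0,1]$, whence $|[0,1]\setminus S|\le|U|\le\frac14$. Compactness holds because (3) is a closed condition.

Define $\zeta$ on $S$ as the offset of the anchor, and set $\zeta(-1)=u(x_O)=0$. By (3), this function is $\sigma$-Lipschitz. Any extension with the same constant has the required properties. ∎

### 4.2 Tangencies of Deformed Parabolas

For a finite family $\mathcal X=(x_a)_{a\in A}$ of points in $\mathbb R^3$ and $\nu\in\mathbb Z^3$, let $n_\nu(\mathcal X)$ count the indices $a$ with $x_a\in Q_\nu:=\nu+[0,1)^3$. We measure the clustering of $\mathcal X$ by
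$$N(\mathcal X)=\Big(\sum_\nu n_\nu(\mathcal X)^{6/5}\Big)^{5/6}.$$

Let $\tilde n_\nu$ be the sum of $n_{\nu'}$ over the $27$ indices with $\|\nu'-\nu\|_\infty\le1$. By the triangle inequality, $\|\tilde n\|_{\ell^{6/5}}\le27N(\mathcal X)$. This has two consequences. First,
$$N(\mathcal X')\le27N(\mathcal X)\qquad\text{if }\|x_a'-x_a\|_\infty\le1\text{ for all }a. \tag{4}$$
Second,
$$\sum_{a}\big|\{a':\|x_{a'}-x_a\|_\infty\le1\}\big|^{1/5}\le\sum_\nu n_\nu\tilde n_\nu^{1/5}\le\big(27N(\mathcal X)\big)^{6/5}. \tag{5}$$

For an interval $I=[s_I,s_I+\lambda)$, define the linear map
$$M_Ia=\big(\lambda^{-1}q_a(s_I),\;q_a'(s_I),\;\lambda a_2\big).$$
It has determinant $1$, and $M_Ia$ is the coefficient vector of $s\mapsto\lambda^{-1}q_a(s_I+\lambda s)$. Given an integer $K$, write $M_j=M_{[j/K,(j+1)/K)}$ for $0\le j<K$. If $I$ is divided into $K$ equal parts $I_0,\dots,I_{K-1}$, then
$$M_{I_j}=M_jM_I. \tag{6}$$

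On average, these maps create almost no clustering.

**Lemma 4.** *For every $\eta>0$, every power of two $K$ and every finite family $\mathcal X$,*
$$\Big(\frac1K\sum_{j=0}^{K-1}N(M_j\mathcal X)^{6/5}\Big)^{5/6}\le C_\eta K^\eta N(\mathcal X).$$

The proof is given in the appendix. The lemma assumes no spacing and has the same quantity on both sides. It can therefore be iterated, and the points may be moved between the steps.

**Theorem 5.** *Let $0<\sigma\le1$, and let $A\subset[-1,1]^3$ be $\sigma$-separated. For $a\in A$, let $y_a=q_a+\zeta_a$, where $\zeta_a:[0,1]\to\mathbb R$ is any $\sigma$-Lipschitz function with $|\zeta_a(0)|\le\sigma$. Let $m_a(s)$ be the number of $a'\in A$ with*
$$|y_a(s)-y_{a'}(s)|\le\sigma^2,\qquad |q_a'(s)-q_{a'}'(s)|\le2\sigma. \tag{7}$$
*Then, for every $\eta>0$,*
$$\sum_{a\in A}\int_0^1m_a(s)^{1/5}\,ds\le C_\eta\,\sigma^{-\eta}|A|.$$

*Proof.* Fix a power of two $K\ge16$, depending only on $\eta$, such that the constant of Lemma 4 satisfies $27C_\eta\le K^\eta$. Subdivide $[0,1)$ repeatedly into $K$ equal parts. To each resulting interval $I$, attach the family $\mathcal X_I$ of the points
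$$x_{a,I}=\frac1{K\sigma}\,M_I\big(a+(\zeta_a(s_I),0,0)\big).$$
Thus the deformation is frozen at the left endpoint of $I$. Let $H_n$ be the mean of $N(\mathcal X_I)^{6/5}$ over the intervals of length $K^{-n}$.

*The initial scale.* If $x_{a,[0,1)}\in Q_\nu$, then $a/\sigma\in K\nu+[-1,K+1]^3$. By separation, this happens for at most $(K+3)^3$ indices. Hence
$$H_0\le(K+3)^{3/5}|A|.$$

*Passing to the next scale.* Let $I$ have length $\lambda$. By (6),
$$x_{a,I_j}-M_jx_{a,I}=\Big(\frac{\zeta_a(s_{I_j})-\zeta_a(s_I)}{\sigma\lambda},\,0,\,0\Big).$$
This vector has norm at most $1$, which is the reason for the factor $K$ in the normalization of $x_{a,I}$. By (4), $N(\mathcal X_{I_j})\le27N(M_j\mathcal X_I)$. Lemma 4 and the choice of $K$ now give $H_{n+1}\le K^{12\eta/5}H_n$.

*The final scale.* Choose $n\ge0$ such that $\lambda=K^{-n}$ satisfies $2\sigma/K<\lambda\le2\sigma$. The preceding steps show that $H_n\le C_\eta\sigma^{-12\eta/5}|A|$.

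Suppose that (7) holds at a point $s$ of an interval $I$ of this generation. The polynomial
$$r=q_a+\zeta_a(s_I)-q_{a'}-\zeta_{a'}(s_I)$$
satisfies $|r(s)|\le\sigma^2+2\sigma\lambda$, $|r'(s)|\le2\sigma$ and $|r''|\le2$. Therefore $|r'|\le6\sigma$ on $I$, and
$$\lambda^{-1}|r(s_I)|\le\tfrac12K\sigma+8\sigma\le K\sigma,\qquad |r'(s_I)|\le6\sigma,\qquad\lambda|r''|\le4\sigma.$$
It follows that $\|x_{a,I}-x_{a',I}\|_\infty\le1$. By (5),
$$\sum_am_a(s)^{1/5}\le\big(27N(\mathcal X_I)\big)^{6/5}\qquad\text{for all }s\in I.$$
Integration over $[0,1)$ gives the bound $27^{6/5}H_n$. As $\eta$ was arbitrary, the claim follows. ∎

### 4.3 Sharing of Arcs

For an arc $e$, let $I_e$ be the interval of abscissae in $[0,1]$ of its points, and put $\lambda_e=|I_e|$.

Fix $b\in[0,\kappa]$ and a nonempty $\sigma$-separated set $A\subset P$. Suppose that $G$ is $R^2$-accurate for all $w_{a,b}$ with $a\in A$. For each $a$, choose a route with flight time at most $3+R^2$, and let $S_a$ and $\zeta_a$ be as in Lemma 3. For $s\in S_a$, let $e_a(s)$ be the first arc of this route that contains the anchor over $s$. This choice is measurable, since the anchors on a given arc form a compact set.

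**Lemma 6.** *Let $S_a'\subset S_a$ be measurable sets with $\sum_a|S_a'|\ge|A|/2$, and let $E'=\{e_a(s):a\in A,\ s\in S_a'\}$. Then*
$$\sum_{e\in E'}\lambda_e\ge c_\eta\,\sigma^\eta|A|.$$

*Proof.* Suppose that $e_a(s)=e_{a'}(s)=e$. Both anchors lie on both routes and have the same abscissa, so they are the same point $p$. Since the cubic terms agree, $y_a(s)=y_{a'}(s)$.

Every $x\in e\setminus\{p\}$ has $x_1\ne s$, and (3) for the two routes gives
$$\big|(\varphi_{a,b}-\varphi_{a',b})(x_1)-(\varphi_{a,b}-\varphi_{a',b})(s)\big|\le2\sigma|x_1-s|.$$
Letting $x\to p$ along $e$, we obtain $|q_a'(s)-q_{a'}'(s)|\le2\sigma$. Thus (7) holds.

Let $n_e(s)$ be the number of $a$ with $s\in S_a$ and $e_a(s)=e$. We have shown that $n_{e_a(s)}(s)\le m_a(s)$, and hence
$$\sum_en_e(s)^{6/5}\le\sum_am_a(s)^{1/5}.$$
Hölder's inequality and Theorem 5, applied with $\eta/5$, yield
$$\frac{|A|}2\le\sum_{e\in E'}\int_{I_e}n_e(s)\,ds\le\Big(\sum_{e\in E'}\lambda_e\Big)^{1/6}\big(C_\eta\sigma^{-\eta/5}|A|\big)^{5/6}.$$
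Rearranging proves the lemma. ∎

Below we use the grid $A_\sigma=P\cap\sigma\mathbb Z^3$, for which $c\sigma^{-3}\le|A_\sigma|\le C\sigma^{-3}$.

### 4.4 Straight Networks

**Theorem 7.** *Let $A\subset P$ be $\sigma$-separated. If a straight network is $R^2$-accurate for all $w_{a,0}$ with $a\in A$, then*
$$|E|\ge c_\eta R^{-1+\eta}|A|. \tag{8}$$
*For $A=A_\sigma$, it satisfies $|E|\ge c_\eta R^{-4+\eta}$ and $|V|\ge c_\eta R^{-3+\eta}$.*

*Proof.* An arc $e=e_a(s)$ contains an anchor, so it is not vertical. By (3), $q_a$ differs from an affine function by at most $\sigma\lambda_e$ on $I_e$. The second difference with step $\lambda_e/2$ gives $a_2\lambda_e^2/4\le4\sigma\lambda_e$, and therefore
$$\lambda_e\le\Delta:=16\sigma/\kappa.$$
Every set $E'$ as in Lemma 6 thus satisfies
$$|E'|\ge c_\eta\sigma^{-1+\eta}|A|. \tag{9}$$
The choice $S_a'=S_a$ proves both bounds on $|E|$.

Now let $A=A_\sigma$. In the rest of the proof, distances are taken in the maximum norm. Let $s\in S_a\cap(\Delta,1-\Delta)$ and $e=e_a(s)$. Then $I_e$ contains neither $0$ nor $1$, so it is the whole projection of $e$. For $x\in e$ we have $|x_1-s|\le\Delta$ and $|u(x)|\le3\sigma\le\Delta$. Since $|q_a'|<1$ on $[0,1]$, the arc lies within distance $2\Delta$ of $(s,q_a(s))$.

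Let $\mu_a(s)$ count the vertices within distance $6\Delta$ of $(s,q_a(s))$. A given vertex is counted only for $s$ in an interval of length $12\Delta$. For fixed $s,a_1,a_2$, it is counted for at most $12\Delta/\sigma+1\le C$ values of $a_0$. Hence there is a constant $C_1$ with
$$\sum_a\int_0^1\mu_a(s)\,ds\le C_1\sigma^2|V|\,|A|.$$

Define
$$S_a'=\big\{s\in S_a\cap(\Delta,1-\Delta):\ \mu_a(s)\le8C_1\sigma^2|V|\big\}.$$
For small $R$, Markov's inequality gives $\sum_a|S_a'|\ge(\frac34-2\Delta-\frac18)|A|\ge|A|/2$.

The endpoints of an arc in the resulting set $E'$ are at most $4\Delta$ apart, and at most $8C_1\sigma^2|V|$ vertices lie within $4\Delta$ of its tail. A straight arc is determined by its endpoints, so
$$|E'|\le8C_1\sigma^2|V|^2.$$
Comparison with (9) gives $|V|^2\ge c_\eta\sigma^{-6+\eta}$, which implies the claim. ∎

The routes constructed in $G_\rho$ have $O(1/\rho)$ arcs. Giving each wind a private route therefore costs $O(|A|/R)$ arcs. By (8), sharing cannot save a power of $R$, for any separated set $A\subset P$.

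It also does not help to give up on a fixed fraction of these winds. Consider the set of $a\in P$ for which a given straight network is $R^2$-accurate for $w_{a,0}$. Applying (8) to a maximal $\sigma$-separated subset shows that this set has volume at most $C_\eta R^{4-\eta}|E|$.

### 4.5 Networks with Curved Arcs

A curved arc can follow a trajectory much longer than a straight one. In return, a long arc restricts the third derivative of the trajectories that can use it.

**Theorem 8.** *Every $R^2$-accurate network has total length at least $c_\eta R^{-3+\eta}$ and at least $c_\eta R^{-7/2+\eta}$ arcs.*

*Proof.* Let $B=[0,\kappa]\cap\sigma\mathbb Z$. For each $b\in B$, Lemma 6 with $A=A_\sigma$ and $S_a'=S_a$ provides a set $E_b\subset E$ with
$$\sum_{e\in E_b}\lambda_e\ge c_\eta\sigma^{-3+\eta}. \tag{10}$$
As $\lambda_e$ is at most the length of $e$, the first claim follows.

Let $e\in E_b\cap E_{b'}$ with $\lambda_e>0$. Then $e$ contains anchors, with abscissae in $I_e$, of routes through $e$ for two winds $w_{a,b}$ and $w_{a',b'}$. By (3), the cubic $\varphi_{a,b}-\varphi_{a',b'}$ differs from a constant by at most $2\sigma\lambda_e$ on $I_e$. Its third difference with step $\lambda_e/3$ gives
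$$|b-b'|\,\lambda_e^3/27\le16\sigma\lambda_e.$$

The number $k_e$ of sets $E_b$ containing $e$ is thus at most $1+432\lambda_e^{-2}\le433\lambda_e^{-2}$. It is also at most $|B|$. The geometric mean of these bounds yields $k_e\lambda_e\le\sqrt{433|B|}$, which is trivially true for $\lambda_e=0$ as well. Summing (10) over $b$, we obtain
$$c_\eta\sigma^{-3+\eta}|B|\le\sum_{e\in E}k_e\lambda_e\le\sqrt{433|B|}\;|E|.$$
Since $|B|\ge\kappa/\sigma$, the second claim follows. ∎

### 4.6 The Minimal Size of a Network

Combining the upper and lower bounds gives the main result.

**Theorem 9.** *Consider one of the following measures of size, with the indicated exponent $\alpha$:*

1. *the number of arcs of a straight network, $\alpha=4$;*
2. *the number of vertices of a straight network, $\alpha=3$;*
3. *the number of arcs of an arbitrary network, $\alpha=7/2$;*
4. *the total length of a straight network, or of an arbitrary network, $\alpha=3$.*

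*For every $\eta>0$ and all sufficiently small $R$, the infimum of the size over $R$-covering networks lies between $c_\eta R^{-\alpha+\eta}$ and $CR^{-\alpha}$. The same holds for the infimum over $R^2$-accurate networks. A single straight network attains the upper bounds in 1, 2 and 4.*

*Proof.* Take $\rho=cR$ with $c$ small. By Theorem 2 and Lemma 1, the networks $G_\rho$ and $\widetilde G_\rho$ are both $R$-covering and $R^2$-accurate. This gives the upper bounds.

Theorems 7 and 8 give the lower bounds for $R^2$-accurate networks. An $R$-covering network is $CR^2$-accurate by Lemma 1, so the same theorems apply with $\sqrt C\,R$ in place of $R$. ∎

## 5 Conclusion

A fixed network that loses at most $\varepsilon$ in flight time against free flight, in every admissible wind, needs $\varepsilon^{-2+o(1)}$ straight airways or $\varepsilon^{-7/4+o(1)}$ curved ones, and these numbers suffice. Parabolic arcs already achieve the best exponent among all shapes. With $\varepsilon=R^2$, the same sizes are necessary and sufficient for a first-stage graph to contain a starting point in the neighborhood $\mathcal B(z^{\star\star},R)$ used for Newton's method. The lower bounds are forced by arbitrarily weak, smooth crosswinds with a unique optimal trajectory.

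The bounds concern the size of networks chosen before the wind is known. They do not limit graphs adapted to a given wind, or searches that visit only part of a graph. We leave open whether the factor $R^\eta$ can be removed, and what the exponents are in three dimensions.

## References

[1] E. Zermelo, Über das Navigationsproblem bei ruhender oder veränderlicher Windverteilung. *Z. Angew. Math. Mech.* 11 (1931), 114–124.

[2] R. Borndörfer, F. Danecker, M. Weiser, A discrete-continuous algorithm for free flight planning. *Algorithms* 14 (2021), article 4.

[3] R. Borndörfer, F. Danecker, M. Weiser, Error bounds for discrete-continuous shortest path problems with application to free flight trajectory optimization. arXiv:2204.05853.

[4] R. Borndörfer, F. Danecker, M. Weiser, Newton's method for global free flight trajectory optimization. arXiv:2302.04748.

[5] I. Nakanishi, K. Yamaguchi, A numerical experiment on nonlinear image reconstruction from first-arrival times for two-dimensional island arc structure. *J. Phys. Earth* 34 (1986), 195–201.

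[6] T. J. Moser, Shortest path calculation of seismic rays. *Geophysics* 56 (1991), 59–67.

[7] L. Aleksandrov, A. Maheshwari, J.-R. Sack, Determining approximate shortest paths on weighted polyhedral surfaces. *J. ACM* 52 (2005), 25–53.

[8] L. Klimeš, M. Kvasnička, 3-D network ray tracing. *Geophys. J. Int.* 116 (1994), 726–738.

[9] S. Bhore, S. Kisfaludi-Bak, L. Milenković, C. D. Tóth, K. Węgrzycki, S. Wong, Euclidean noncrossing Steiner spanners of nearly optimal sparsity. arXiv:2602.17801.

[10] T. Wolff, Local smoothing type estimates on $L^p$ for large $p$. *Geom. Funct. Anal.* 10 (2000), 1237–1288.

[11] D. Maldague, A. Ortiz, Tangency counting for well-spaced circles. arXiv:2504.14118.

[12] J. Bourgain, C. Demeter, The proof of the $l^2$ decoupling conjecture. *Ann. of Math.* 182 (2015), 351–389.

[13] E. Acerbi, N. Fusco, Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.* 86 (1984), 125–145.

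## Appendix A: Supplementary Material

### A.1 Decoupling for the Cone

Let $\gamma(s)=(1,s,s^2/2)$, so that $q_a(s)=a^T\gamma(s)$. For integers $0\le i<k$, define
$$\Theta_{k,i}=\Big\{\alpha_0\gamma(\tfrac ik)+\alpha_1\gamma'(\tfrac ik)+\alpha_2\gamma'':\ \tfrac k2\le|\alpha_0|\le2k,\ \ |\alpha_1|\le3,\ \ |\alpha_2|\le\tfrac3k\Big\}.$$
A point $\omega=(\omega_0,\omega_1,\omega_2)$ of $k^{-1}\Theta_{k,i}$ satisfies
$$\tfrac12\le|\omega_0|\le2,\qquad \omega_1/\omega_0=i/k+O(k^{-1}),\qquad 2\omega_0\omega_2-\omega_1^2=O(k^{-2}).$$
These sets are thus the usual boundedly overlapping $1\times k^{-1}\times k^{-2}$ planks along the circular cone $\omega_1^2=2\omega_0\omega_2$. After a rotation, a dilation and a splitting into boundedly many pieces, the case $n=3$, $p=6$ of [12, Theorem 1.2] reads as follows.

**Theorem 10** (Bourgain–Demeter). *If $F_0,\dots,F_{k-1}$ are Schwartz functions on $\mathbb R^3$ with $\operatorname{supp}\widehat F_i\subset\Theta_{k,i}$, then, for every $\eta>0$,*
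$$\Big\|\sum_iF_i\Big\|_{L^6}\le C_\eta k^\eta\Big(\sum_i\|F_i\|_{L^6}^2\Big)^{1/2}.$$

### A.2 Proof of Lemma 4

The lemma is a weighted relative of [11, Theorem 2.1], with the exponent $6/5$ in place of $4/3$. As in that paper, we split a sum of smoothed planks by frequency and decouple each part.

*Duality.* We may assume that $\mathcal X$ is nonempty. Let $\Lambda$ denote the left-hand side of the lemma. There are numbers $c_{j\nu}\ge0$, only finitely many of them nonzero, with
$$\frac1K\sum_{j,\nu}c_{j\nu}^6=1,\qquad\Lambda=\frac1K\sum_{j,\nu}c_{j\nu}\,n_\nu(M_j\mathcal X).$$
Fix a Schwartz function $\psi\ge0$ with $\psi\ge1$ on $[0,1]^3$ and $\operatorname{supp}\widehat\psi\subset[-1,1]^3$. Put
$$g_j(x)=\sum_\nu c_{j\nu}\,\psi(M_jx-\nu),\qquad F=\frac1K\sum_jg_j.$$
The integer translates of $\psi$ have a bounded sum, and $\det M_j=1$. Hölder's inequality therefore gives
$$\frac1K\sum_j\|g_j\|_{L^6}^6\le C. \tag{11}$$
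With the norm $\|F\|_*=\big(\sum_\nu\sup_{Q_\nu}|F|^6\big)^{1/6}$, we also have
$$\Lambda\le\sum_aF(x_a)\le N(\mathcal X)\,\|F\|_*.$$
It remains to show that $\|F\|_*\le C_\eta K^\eta$.

*Frequency decomposition.* The rows of $M_j$ are $K\gamma(j/K)$, $\gamma'(j/K)$ and $K^{-1}\gamma''$. Hence every $\omega\in\operatorname{supp}\widehat g_j$ has the form
$$\omega=\alpha_0\gamma(\tfrac jK)+\alpha_1\gamma'(\tfrac jK)+\alpha_2\gamma'',\qquad|\alpha_0|\le K,\quad|\alpha_1|\le1,\quad|\alpha_2|\le\tfrac1K, \tag{12}$$
and here $\alpha_0=\omega_0$.

Let $\Phi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\Pi_1$ be the Fourier multiplier with symbol $\Phi(\omega_0)$. For $k=2,4,\dots,K$, let $\Pi_k$ have the symbol $\Phi(\omega_0/k)-\Phi(2\omega_0/k)$. These operators are uniformly bounded on $L^6$, and $F=\sum_k\Pi_kF$.

*Decoupling.* Let $k\ge2$. Group the indices $j$ into the sets
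$$J_i=\{j:\ i/k\le j/K<(i+1)/k\},\qquad0\le i<k,$$
each of size $K/k$. For $j\in J_i$ and $d=j/K-i/k\in[0,1/k)$, the vector (12) equals
$$\alpha_0\gamma(\tfrac ik)+(\alpha_0d+\alpha_1)\gamma'(\tfrac ik)+\big(\tfrac12\alpha_0d^2+\alpha_1d+\alpha_2\big)\gamma''.$$
If $k/2\le|\alpha_0|\le2k$, it lies in $\Theta_{k,i}$. Thus
$$F_{k,i}:=\frac1K\sum_{j\in J_i}\Pi_kg_j$$
has Fourier support in $\Theta_{k,i}$. By the Cauchy–Schwarz inequality and (11),
$$\sum_i\|F_{k,i}\|_{L^6}^2\le\frac C{K^2}\cdot\frac Kk\sum_j\|g_j\|_{L^6}^2\le\frac Ck.$$
Theorem 10 now yields
$$\|\Pi_kF\|_{L^6}\le C_\eta k^{\eta-1/2}. \tag{13}$$
For $k=1$, this follows directly from (11).

*Suprema over cubes.* By (12), the Fourier support of $\Pi_kF$ lies in a ball of radius $Ck$ about the origin. So $\Pi_kF=\Pi_kF*W_k$, where $W_k(x)=k^3W(kx)$ for a fixed Schwartz function $W$. We have $\|W_k\|_{L^1}\le C$ and $|W_k(x)|\le Ck^3(1+\|x\|)^{-4}$. Hölder's inequality gives
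$$|\Pi_kF(x)|^6\le Ck^3\int_{\mathbb R^3}\frac{|\Pi_kF(x')|^6}{(1+\|x-x'\|)^4}\,dx'.$$
Taking suprema over the cubes $Q_\nu$, summing over $\nu$ and using (13), we find
$$\|\Pi_kF\|_*\le Ck^{1/2}\|\Pi_kF\|_{L^6}\le C_\eta k^\eta.$$
Summation over $k=1,2,4,\dots,K$ gives $\|F\|_*\le C_\eta K^\eta$. ∎
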